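# How Many Induced Subgraphs Identify a Network Formation Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding (2026) tests a parametric network model by comparing the probability of an induced subgraph, given the agents' covariates, with its model-implied value. This paper asks whether that continuum of restrictions implies the model. If the model's link probabilities are bounded away from zero and one, it does not, whichever subgraph is used. For any finite family of subgraphs with distinct numbers of vertices, each at least three, finitely many latent types can hide any sufficiently small uniform departure from the model exactly, at every covariate value. Two subgraphs of the same size can do better. Suppose that the mean link probability is correctly specified and equals one half for some pair of agents with identical covariates. Then the four-clique and the three-star rule out all latent heterogeneity among positive graphons that are continuous in the covariates. When the link probability is constant, this pair works only at one half.

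## 1 Introduction

A dyadic logit model makes two claims: link probabilities are a parametric function $e(x_i,x_j)$ of covariates, and links are independent given those covariates. Ding (2026) tests such models against conditionally independent dyad (CID) alternatives, in which links may also depend on unobserved types. For a graph $S$ on $p$ vertices, the null hypothesis is that $p$ agents with covariates $x=(x_1,\dots,x_p)$ induce a copy of $S$ with the model-implied probability, for almost every $x$.

This paper asks whether that hypothesis implies the model and, if not, how many subgraphs are needed. Without covariates the hypothesis is a single equation. With covariates it is an identity in $p$ arguments, whereas each link involves only two agents, so one might expect it to leave no room for unobserved types. The question also determines the scope of Ding's limit theorem. That theorem requires a nondegenerate agent-level projection, and the projection vanishes under the parametric model. The theorem therefore applies only where the hypothesis holds and the model fails.

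I give three results.

The first is that one subgraph never suffices when $e$ is bounded away from zero and one. Fix any finite family of graphs with distinct numbers of vertices, each at least three. Every CID model that is uniformly close enough to $e$ can be *masked*: adding finitely many latent types leaves its mean link probabilities unchanged and makes all the restrictions hold exactly (Theorem 3.4). This covers every finite family of wheels with a common arm length or a common number of arms.

The second concerns the test. Under Ding's other regularity conditions and continuity of $e$, the mask can be chosen to satisfy the nondegeneracy condition (Theorem 4.2). The test then has asymptotic power equal to its size against fixed false models, including some with the wrong mean link probabilities.

The third is that two subgraphs can suffice. Consider positive graphons that are continuous in the covariates and have the correct mean link probabilities. If $e(x_0,x_0)=1/2$ at a single covariate value $x_0$, the four-clique and the three-star exclude latent heterogeneity at every covariate value (Theorem 5.3). For constant $e$, this pair works only at $e=1/2$. Covariates thus turn an isolated case into an open set of logit parameters.

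The main difficulty in the first result is that an entire function must be matched. I treat the link probabilities of the different pairs as free variables and use masks that are affine in them. The restrictions then become identities in a finite-dimensional space of polynomials, which I solve with Gauss sums and Brouwer's theorem. One solution serves all link functions and covariate distributions.

**Related literature.** To my knowledge, the identifying power of these conditional restrictions has not been studied. The paper draws on three lines of work.

First, it relates to specification tests for networks. Hounyo, Lin and Song (2026) test dyadic conditional means, and Latouche, Robin and Ouadah (2018) compare logit models with graphon alternatives. Grübel (2026) obtains a consistent test of the Erdős–Rényi model from non-induced four-cycles, and explains why two-paths and triangles do not give the same guarantee.

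Second, it relates to quasirandomness (Chung, Graham and Wilson, 1989). A single graph can force a graphon to be constant if its count is prescribed across all vertex subsets (Simonovits and Sós, 1997; Shapira and Yuster, 2010) or at all positions of a rooted edge (Li and Liu, 2026). In effect, those results condition on the latent variables. Theorem 3.4 shows that conditioning on covariates is no substitute.

Third, the closest earlier result is by Jain, Michelen and Wei (2023). They prove that a constant graphon never locally maximizes the induced density of a graph on three or more vertices at fixed edge density. I use two of their ideas: the complete graph always has a nonzero coefficient in the expansion of an induced density, and cosines of quadratic forms make cliques dominate. The latter builds on Jagger, Šťovíček and Thomason (1996). Their result is an inequality for one graph without covariates, whereas Theorem 3.4 matches whole functions exactly, for several graphs and every nearby alternative. Placing kernels on blocks of adjustable size follows Erdős, Lovász and Spencer (1979) and Csóka, Hubai and Lovász (2019). The positive result applies the identity of Goodman (1959) inside neighborhoods.

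**Outline.** Section 2 sets up the problem. Section 3 constructs the masks, and Section 4 applies them to the test statistic. Section 5 gives the positive results. Section 6 lists what remains open.

## 2 Model

Agents have i.i.d. characteristics $(X_i,U_i)$. The covariate $X_i\in\mathbb R^d$ has support $\mathcal X$, and the latent variable $U_i$ is independent of it. I let $U_i$ take values in any standard probability space, since any such variable can be generated from a uniform one.

A *graphon* is a measurable function $h(x,y,u,v)=h(y,x,v,u)$ with values in $[0,1]$. Given all characteristics, links form independently with probabilities $h(X_i,X_j,U_i,U_j)$. The *link function* of $h$ is $g_h(x,y):=E\,h(x,y,U_1,U_2)$. The model under test is a fixed graphon $e(x,y)$ that does not depend on latent variables.

Let $\mathcal E_p$ be the set of pairs in $[p]=\{1,\dots,p\}$. For a graph $S$ of order $p$, meaning that it has $p$ vertices, let $\mathcal O(S)$ be the set of graphs on $[p]$ isomorphic to $S$. Identifying these graphs with their edge sets, define the polynomial

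$$B_S(y):=\sum_{R\in\mathcal O(S)}\ \prod_{ab\in R}y_{ab}\prod_{ab\in\mathcal E_p\setminus R}(1-y_{ab}).$$

Agents with covariates $x\in\mathcal X^p$ induce a copy of $S$ with probability

$$P(S,x;h):=E\,B_S\big((h(x_a,x_b,U_a,U_b))_{ab\in\mathcal E_p}\big).$$

The restriction under study is

$$P(S,x;h)=P(S,x;e)\quad\text{for almost every }x.\tag{1}$$

**Definition 2.1 (Identifying family).** A family $\mathcal S$ *identifies* $e$ in a class of graphons if every $h$ in the class that satisfies $g_h=e$ a.e. and (1) for all $S\in\mathcal S$ equals $e$ a.e.

The definition takes the link function to be correct, as Ding (2026, Assumption 4.4) does. Graphs of order at most two therefore add nothing.

**Definition 2.2 (Admissible graphon).** A graphon $h$ is *admissible* if $h>0$ everywhere and $(x,y)\mapsto h(x,y,\cdot,\cdot)$ is continuous from $\mathcal X^2$ to $L^1$.

**Assumption 2.3 (Overlap).** There is $\kappa>0$ such that $\kappa\le e\le1-\kappa$ on $\mathcal X^2$.

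For a bounded symmetric function $W$ on a probability space and a graph $F$, write $t(F,W):=E\prod_{ab\in F}W(Z_a,Z_b)$, where the $Z_a$ are independent draws. The complete graph of order $k$ is $K_k$, and $K_{1,3}$ is the star with three leaves.

For triangles, failure of identification is easy to see. Take two equally likely types and set $W(1,1)=11/12$, $W(2,2)=7/12$ and $W(1,2)=15/12$. Then $t(K_2,W)=t(K_3,W)=1$. For any $e\le4/5$, the graphon $h=eW$ has link function $e$ and satisfies (1) for $S=K_3$. This device relies on $B_{K_3}$ being a monomial. A graph with both edges and non-edges requires a different construction.

## 3 Masking a misspecified model

### 3.1 Kernels that isolate one clique

**Lemma 3.1 (Clique kernels).** *Fix $k\ge3$. There is $\gamma_k>0$ such that, for all large primes $q\equiv1\pmod4$, there are symmetric functions $W^{\pm}_{k,q}:\mathbb F_q^2\to[-1,1]$ with mean zero under the uniform distribution and*

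$$t(K_k,W^\pm_{k,q})=\pm\gamma_kq^{-1/2}+O(q^{-1}),\qquad t(F,W^\pm_{k,q})=O(q^{-1})$$

*for every other fixed connected graph $F$ with at least one edge.*

*Proof.* For $r\ne0$ in $\mathbb F_q$, put

$$G(u,v):=\cos\big(2\pi r\{u^2+v^2+2(k-1)uv\}/q\big).$$

Expanding the cosines gives

$$t(F,G)=2^{-|F|}\sum_{\sigma\in\{\pm1\}^F}E\exp(2\pi i\,r\,Z'M_\sigma Z/q).$$

Here the symmetric integer matrix $M_\sigma$ has entries $(k-1)\sigma_{ab}$ on edges, zeros on non-edges, and diagonal entries $\sum_{b:\,ab\in F}\sigma_{ab}$.

For $q\equiv1\pmod4$ and $a\neq0$, Gauss's formula states that $q^{-1}\sum_z\exp(2\pi iaz^2/q)=\chi(a)q^{-1/2}$, where $\chi$ is the Legendre symbol. Diagonalizing the quadratic form shows that the term indexed by $\sigma$ has modulus $q^{-\operatorname{rank}(M_\sigma)/2}$. For large $q$, the rank over $\mathbb F_q$ equals the real rank, which is at least one.

Suppose the real rank is one, so that $M_\sigma=\epsilon vv'$ with $\epsilon=\pm1$. No row is zero, so every $v_a\ne0$. Hence $F$ is complete and $|v_av_b|=k-1$ for $a\ne b$. The case $F=K_2$ is impossible, since its diagonal entries give $|v_1v_2|=1$. So $F$ has at least three vertices, and $v_a^2=k-1$ for all $a$.

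Let $s_a$ be the sign of $v_a$. Then $\sigma_{ab}=\epsilon s_as_b$, and the diagonal entries give $s_a\sum_bs_b=k$ for every $a$. All the $s_a$ therefore agree, $F=K_k$, and $\sigma$ is constant.

Conversely, the two constant sign patterns on $K_k$ give the forms $\pm(k-1)(\sum_aZ_a)^2$. Since $\chi(-1)=1$,

$$t(K_k,G)=2^{1-\binom k2}\chi(r(k-1))\,q^{-1/2}+O(q^{-1}).$$

Every other connected $F$, including $K_2$, has $t(F,G)=O(q^{-1})$. Choose $r$ to obtain either sign, and set $W:=\{G-t(K_2,G)\}/2$. Then $W$ has mean zero and $t(F,W)=2^{-|F|}t(F,G)+O(q^{-1})$. ∎

### 3.2 A polynomial identity

Attach to each pair a vector of variables $y_{ab}=(y^1_{ab},\dots,y^m_{ab})$, and set $y^0_{ab}:=1$. Let $\mathcal Q_p$ be the space of polynomials in $(y_{ab})_{ab\in\mathcal E_p}$ that are affine in each $y_{ab}$ and invariant under relabelling the vertices. For a coloring $c:\mathcal E_p\to\{0,\dots,m\}$, define

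$$M_c(y):=\sum_{\sigma}\prod_{ab\in\mathcal E_p}y_{ab}^{\,c(\sigma(a)\sigma(b))},$$

where $\sigma$ runs over the permutations of $[p]$ and superscripts index coordinates. Choosing one coloring from each isomorphism class gives a basis of $\mathcal Q_p$. Fix any norm on this space.

**Proposition 3.2 (Universal masks).** *Let $\mathcal S$ be a finite family of graphs with distinct orders $p(S)\ge3$. Fix $m\ge1$ and $\varepsilon>0$. There is $\eta_0>0$ with the following property. For any $T_S\in\mathcal Q_{p(S)}$ with $\|T_S\|\le\eta_0$, there are i.i.d. finitely valued types $Z_a$ and symmetric functions $A^0,\dots,A^m$ such that*

$$E\,A^i(Z_1,Z_2)=0\ \text{ for all }i,\qquad\sum_{i=0}^m|A^i|\le\varepsilon,$$

*and, for every $S\in\mathcal S$ and every $y$,*

$$E\,B_S\Big(\Big(y^1_{ab}+\sum_{i=0}^mA^i(Z_a,Z_b)\,y^i_{ab}\Big)_{ab}\Big)=B_S(y^1)+T_S(y).\tag{2}$$

*Proof.*

*Step 1: A finite-dimensional family of masks.* Let $I$ be the set of pairs $(k,c)$, where $k$ is the order of a member of $\mathcal S$ and $c$ is one of the chosen colorings of $\mathcal E_k$. Fix a large prime $q\equiv1\pmod4$ and $\lambda\in[-1,1]^I$.

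An agent belongs to block $(k,c)$ with probability $|\lambda_{k,c}|^{1/k}/|I|$, and to no block with the remaining probability. An agent in block $(k,c)$ draws $(j,u)$ uniformly from $[k]\times\mathbb F_q$. For two agents in that block with $j\ne j'$, set

$$A^i\big((j,u),(j',u')\big):=\varepsilon\,\mathbf 1\{c(jj')=i\}\,W_{k,q}^{\operatorname{sgn}\lambda_{k,c}}(u,u').$$

Set $A^i:=0$ in all other cases. These functions have mean zero and satisfy the required bound.

Write $\Delta_{ab}:=\sum_iA^i(Z_a,Z_b)y^i_{ab}$, and let $\Phi_S(\lambda)$ be the left side of (2) minus $B_S(y^1)$. Then $\Phi_S(\lambda)\in\mathcal Q_{p(S)}$. Since $B_S$ is affine in each argument,

$$\Phi_S(\lambda)=\sum_{\varnothing\ne F\subseteq\mathcal E_{p(S)}}\partial_FB_S(y^1)\;E\prod_{ab\in F}\Delta_{ab},\tag{3}$$

where $\partial_F$ differentiates once in each variable indexed by $F$.

*Step 2: The leading term.* Suppose the edge set $F$ is connected and covers $v$ vertices. The product in (3) vanishes unless those vertices all lie in one block. Hence

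$$E\prod_{ab\in F}\Delta_{ab}=\varepsilon^{|F|}\sum_{(k,c)\in I}\frac{|\lambda_{k,c}|^{v/k}}{|I|^v}\;t\big(F,W_{k,q}^{\operatorname{sgn}\lambda_{k,c}}\big)\;E\prod_{ab\in F}\mathbf 1\{J_a\ne J_b\}\,y_{ab}^{\,c(J_aJ_b)},\tag{4}$$

with the $J_a$ independent and uniform on $[k]$. The last expectation does not depend on $q$ or $\lambda$. If $F=K_V$ is complete on a set $V$ of $k$ vertices, it equals $k^{-k}M_c(y_V)$, where $y_V$ collects the variables on pairs in $V$.

By Lemma 3.1, a summand of (4) is $O(q^{-1})$ unless $F$ is a $k$-clique, in which case it is $O(q^{-1/2})$. For disconnected $F$, the expectation factors over components and is $O(q^{-1})$. Thus, uniformly in $\lambda$,

$$\Phi(\lambda):=(\Phi_S(\lambda))_{S\in\mathcal S}=q^{-1/2}L\lambda+O(q^{-1}),\tag{5}$$

where

$$(L\lambda)_S=\sum_{(k,c):\,k\le p(S)}\frac{\gamma_k\,\varepsilon^{\binom k2}}{(k|I|)^k}\,\lambda_{k,c}\sum_{V\subseteq[p(S)],\,|V|=k}\partial_{K_V}B_S(y^1)\,M_c(y_V).$$

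The map $\Phi$ is continuous, because each summand of (4) tends to zero where its sign switches.

*Step 3: The map $L$ is invertible.* Let $p=p(S)$. All graphs in $\mathcal O(S)$ have the same number of non-edges, so $\partial_{\mathcal E_p}B_S=\pm|\mathcal O(S)|$ is a nonzero constant. The part of $(L\lambda)_S$ with $k=p$ is therefore a nonzero multiple of $\sum_c\lambda_{p,c}M_c$. Because the orders are distinct, $L:\mathbb R^I\to\bigoplus_S\mathcal Q_{p(S)}$ is block triangular with invertible diagonal blocks.

*Step 4: An exact solution.* By (5), fix $q$ so large that $\|\lambda-q^{1/2}L^{-1}\Phi(\lambda)\|_\infty\le1/2$ on $[-1,1]^I$. Then choose $\eta_0$ so small that $\|q^{1/2}L^{-1}T\|_\infty\le1/2$ for every permitted $T=(T_S)_S$. The continuous map

$$\lambda\mapsto\lambda-q^{1/2}L^{-1}\{\Phi(\lambda)-T\}$$

sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(\lambda)=T$. ∎

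### 3.3 Masking theorem

The same construction can move the subgraph probabilities to targets other than their null values.

**Definition 3.3 (Small target).** A symmetric function $\varphi$ on $\mathcal X^p$ has *size at most $\eta$* if

$$\varphi(x)=\sum_{n\ge1}a_n\prod_{j=1}^p\psi_{n,j}(x_j)$$

for measurable $|\psi_{n,j}|\le1$ and numbers $a_n\ge0$ with $(\sum_na_n^{1/p})^p\le\eta$.

If $\mathcal X$ is bounded, a sufficiently small multiple of any symmetric $C^\infty$ function on $\mathbb R^{pd}$ qualifies. To see this, multiply it by a smooth cutoff and expand it in products of sines and cosines on a large cube. The coefficients decay faster than any power.

**Theorem 3.4 (Masking).** *Let $\mathcal S$ be a finite family of graphs with distinct orders, each at least three. Suppose Assumption 2.3 holds, and let $0<\varepsilon<\kappa$. There is $\eta>0$, depending only on $\mathcal S$ and $\varepsilon$, with the following property.*

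*Let $h_0$ be any graphon with $\sup|h_0-e|\le\eta$, and let each $\varphi_S$ have size at most $\eta$. One can give each agent an additional independent latent variable $V_i$ and construct a graphon $h$ such that:*

1. *$\sup|h-e|\le\varepsilon$;*
2. *averaging $h$ over $V_1,V_2$ gives $h_0$, so that $g_h=g_{h_0}$;*
3. *$P(S,x;h)=P(S,x;e)+\varphi_S(x)$ for every $S\in\mathcal S$ and every $x$.*

*If every $\varphi_S$ is zero, $V_i$ takes finitely many values.*

*Proof.*

*Step 1: Each target is a clique moment.* Fix $S$ of order $p$ with $\varphi_S\ne0$. Take its representation in Definition 3.3 and put $\zeta:=\sum_na_n^{1/p}$. Give each agent an independent label $(n,j)$, with $j\in[p]$, drawn with probability $a_n^{1/p}/(p\zeta)$.

For two agents $(x,n,j)$ and $(x',n',j')$, set $r_S:=0$ unless $n=n'$ and $j\ne j'$. In that case, reading indices modulo $p$, set

$$r_S:=\begin{cases}\psi_{n,j}(x)&\text{if }j'=j+1,\\ \psi_{n,j'}(x')&\text{if }j=j'+1,\\ 1&\text{otherwise.}\end{cases}$$

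The cases are exclusive because $p\ge3$, and $r_S$ is symmetric in the two agents.

The product of $r_S$ over all pairs among $p$ agents vanishes unless they share the same $n$ and their values of $j$ form a permutation of $[p]$. By symmetry of $\varphi_S$, its expectation over the labels is $p!\,(p\zeta)^{-p}\varphi_S(x)$. Put $\tau_S:=(p\zeta)^p/p!$, which is at most $\eta p^p/p!$. If $\varphi_S=0$, use no labels and put $r_S:=0$ and $\tau_S:=0$.

*Step 2: Applying the mask.* Use Proposition 3.2 with bound $\varepsilon/2$ and variables $y^1$, $y^2$ and $(y^S)_{S\in\mathcal S}$. Take

$$T_S(y):=B_S(y^1+\eta y^2)-B_S(y^1)+\tau_S\prod_{ab}y^S_{ab}.$$

This polynomial lies in $\mathcal Q_{p(S)}$ and has norm $O(\eta)$. Choose $\eta\le\varepsilon/2$ small enough for the proposition to apply. On each pair of agents, substitute

$$y^1=h_0,\qquad y^2=(e-h_0)/\eta,\qquad y^S=r_S,$$

and define $h:=h_0+\sum_iA^iy^i$. The variable $V_i$ consists of $Z_i$ and the labels.

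All substituted values lie in $[-1,1]$. This gives the first claim and shows that $h$ is a graphon. The second claim holds because the $A^i$ have mean zero. By (2), averaging $B_S(h)$ over the $Z_a$ gives $P(S,x;e)+\tau_S\prod_{ab}(r_S)_{ab}$. Averaging over the labels gives the third claim. ∎

**Corollary 3.5 (One subgraph never suffices).** *Under Assumption 2.3, no finite family of graphs with distinct orders identifies $e$ among all graphons. If $e$ is continuous, no such family identifies it among admissible graphons.*

*Proof.* Discard graphs of order at most two. Apply Theorem 3.4 with $\varphi_S=0$ and $h_0=e+\eta uv$, where the latent variables $u,v$ are fair signs. The resulting $h$ has link function $e$, and it differs from $e$ because it averages to $h_0$. It is positive, and it is affine in $e(x,y)$ given the finitely many types. So it is admissible when $e$ is continuous. ∎

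A wheel with $l$ arms of length $k$ has order $kl+1$. The corollary therefore covers every finite set of wheels with a common $k$ or a common $l$.

## 4 Implications for the test statistic

Let $e=e_{\theta_0}$ be a logit link function with dyad regressors $R_{12}$. Write $f$ for the density of $X_i$ and put $f_W(w):=\prod_af(w_a)$. Let $\omega$ be the smoothing kernel on $\mathbb R^{pd}$, let $\delta=\delta_N\to0$ be the bandwidth, and let $\pi$ be the test weight.

Ding's statistic $T_{N,S}$ is $N\delta^{d/2}$ times the $\pi$-weighted integrated squared difference between the kernel estimate of $P(S,\cdot\,;h)$ and the smoothed parametric fit. To describe its limit, define

$$\nu_a(u;w):=\Pr\{\text{agents }1,\dots,p\text{ induce }S\mid X=w,\ U_a=u\}-P(S,w;h),$$

where $X=(X_1,\dots,X_p)$. The agent-level projection is

$$\ell_N(x,u;w):=\frac1{pf_W(w)}\sum_{a=1}^pE\Big[\delta^{-pd}\,\omega\Big(\frac{w-X}{\delta}\Big)\nu_a(u;X)\,\Big|\,X_a=x\Big].$$

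With $\Gamma_N(w,z):=p^2\delta^dE[\ell_N(X_1,U_1;w)\,\ell_N(X_1,U_1;z)]$, put

$$b_{N,S}:=\delta^{-d/2}\!\int\Gamma_N(w,w)\pi(w)\,dw,\qquad \mathcal V_{N,S}:=2\delta^{-d}\!\iint\Gamma_N(w,z)^2\pi(w)\pi(z)\,dw\,dz.$$

Theorem 5.2 of Ding (2026) states that, under (1) and that paper's Assumption 5.1,

$$T_{N,S}-b_{N,S}\to_dN(0,\mathcal V_S).\tag{6}$$

Part (iv) of that assumption requires $\mathcal V_{N,S}\to\mathcal V_S\in(0,\infty)$. It fails at $h=e$, where every $\nu_a$ is zero.

**Assumption 4.1 (Regularity).** The function $e$ is continuous and satisfies Assumption 2.3, and $\int\pi>0$. The model $h=e$ satisfies Assumption 5.1 of Ding (2026) except for part (iv).

In particular, $f$ is bounded and continuous. The kernel $\omega$ is bounded, integrates to one, and vanishes outside a cube $[-C,C]^{pd}$. The weight $\pi\ge0$ is bounded and has compact support $\mathcal W_\pi$, on which $f_W$ is bounded away from zero.

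**Theorem 4.2 (False models with the null limit).** *Let $S$ have order $p\ge3$, and suppose Assumption 4.1 holds. There is $\eta>0$ with the following property. Let $g$ be any continuous symmetric function, possibly $e$ itself, such that*

$$\sup|g-e|\le\eta,\qquad E\big[R_{12}\{g(X_1,X_2)-e(X_1,X_2)\}\big]=0.$$

*Then there is a graphon $h\ne g$, with finitely many latent types and link function $g$, for which (1) holds, $\mathcal V_{N,S}\to\mathcal V_S\in(0,\infty)$, and (6) holds.*

*Proof.*

*Step 1: Construction.* Give each agent a fair sign $s_a$. Apply Proposition 3.2 with $m=3$, $\varepsilon=\kappa/2$ and

$$T_S(y):=B_S(y^1+\eta y^2)-B_S(y^1)+\frac{2\eta}{p-1}\sum_{ab}y^3_{ab},$$

where $\eta<\kappa/2$ is small enough for the proposition to apply. Substitute $y^1=g$, $y^2=(e-g)/\eta$ and $y^3_{ab}=(s_a+s_b)/2$, and set $h:=g+\sum_iA^iy^i$. This is a graphon with types $U_a=(s_a,Z_a)$ and link function $g$. By (2),

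$$\Pr\{\text{agents }1,\dots,p\text{ induce }S\mid X=w,\ s_1,\dots,s_p\}=P(S,w;e)+\eta\sum_as_a.$$

Averaging over the signs gives (1).

Let $\Omega_{ab}(w,z):=E[\nu_a(U_1;w)\nu_b(U_1;z)]$, which is continuous in $(w,z)$. Since $E[\nu_a(U_1;w)\mid s_1]=\eta s_1$,

$$\Omega_{aa}(w,w)\ge\eta^2\quad\text{for every }w.\tag{7}$$

In particular, $h\ne g$.

*Step 2: The variance converges.* Let $\omega_a$ be the marginal of $\omega$ in block $a$, and put $\omega_{ab}(t):=\int\omega_a(s)\omega_b(s+t)\,ds$. A compact neighborhood of $\mathcal W_\pi$ lies in $\mathcal X^p$. A change of variables and uniform continuity on that neighborhood give

$$p\delta^d\ell_N(x,u;w)=\sum_a\Big[\omega_a\Big(\frac{w_a-x}\delta\Big)\frac{\nu_a(u;w)}{f(w_a)}+o(1)\mathbf 1\{\|w_a-x\|_\infty\le C\delta\}\Big],$$

uniformly in $x$, $u$ and $w\in\mathcal W_\pi$. Hence, uniformly on $\mathcal W_\pi^2$,

$$\Gamma_N(w,z)=\sum_{a,b}\Big[\omega_{ab}\Big(\frac{z_b-w_a}\delta\Big)\frac{\Omega_{ab}(w,z)}{f(w_a)}+o(1)\mathbf 1\{\|z_b-w_a\|_\infty\le2C\delta\}\Big].$$

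Each summand is bounded and supported on a set of volume $O(\delta^d)$. Two different summands overlap on a set of volume $O(\delta^{2d})$. Only the squares of the main terms therefore contribute to the limit of $\mathcal V_{N,S}$.

In each square, substitute $z_b=w_a+\delta t$. Continuity of $\Omega_{ab}$ and $L^1$-continuity of the translates of $\pi$ give

$$\mathcal V_{N,S}\to\mathcal V_S:=2\sum_{a,b}\|\omega_{ab}\|_2^2\iint\Big[\frac{\Omega_{ab}(w,z)^2}{f(w_a)^2}\,\pi(w)\pi(z)\Big]_{z_b=w_a}dw\,dz_{-b}<\infty.$$

*Step 3: The limit is positive.* By (7) and uniform continuity, there is a small cube $Q$ with $\int_Q\pi>0$ such that $\Omega_{11}\ge\eta^2/2$ on $Q^2$. The integral for $a=b=1$ is then at least a positive constant times

$$\int\Big(\int\mathbf 1_Q(w)\pi(w)\,dw_{-1}\Big)^2dw_1>0.$$

Also $\|\omega_{11}\|_2>0$, because $\int\omega_{11}=1$. Thus $\mathcal V_S>0$.

*Step 4: The limit distribution.* The covariate distribution and the function $P(S,\cdot\,;h)$ are the same as under $e$. So is the population pseudo-likelihood

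$$E\big[g(X_1,X_2)R_{12}'\theta-\log\{1+\exp(R_{12}'\theta)\}\big],$$

by the moment condition on $g$. The required moment bounds follow from those on $R_{12}$. If $g=e$, all the hypotheses of Ding's Theorem 5.2 hold, and (6) follows.

If $g\neq e$, only Ding's Assumption 4.4, that $g_h=e$, fails. That assumption is used once in the derivation of (6), in the proof of Ding's Theorem 4.7, to show that the dyad score has mean zero at $\theta_0$. Here the mean of the score is $E[R_{12}(g-e)]=0$, so the same proof applies. ∎

A test based on (6) therefore rejects these false models with probability tending to its nominal level. A procedure calibrated only under $h=e$ might still react to their different sampling variance, but it would then be rejecting a true restriction (1).

## 5 Identification with two subgraphs

Throughout Sections 5.1 and 5.2, $e$ is continuous with $0<e<1$. The graphon $h$ is admissible, has link function $e$ a.e., and satisfies (1) for $K_4$ and $K_{1,3}$.

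By $L^1$-continuity, $g_h$ and $P(S,\cdot\,;h)$ are continuous. The restrictions therefore hold at every tuple of points in $\mathcal X$, including tuples with repeated entries. Write $H_{xy}(u,v):=h(x,y,u,v)$. Integrals below are over latent variables, and equalities between functions of them hold almost everywhere.

### 5.1 One covariate value

**Lemma 5.1.** *Fix $y\in\mathcal X$. Put $H:=H_{yy}$, $c:=e(y,y)$ and $D(u):=\int H(u,v)\,dv$. Then $H=c$ if either (i) $c=1/2$, or (ii) $D=c$ and $t(K_3,H)=c^3$.*

*Proof.* Goodman's identity is

$$\alpha_1\alpha_2\alpha_3+\prod_{i=1}^3(1-\alpha_i)=\frac14\Big\{1+\sum_{i<j}(2\alpha_i-1)(2\alpha_j-1)\Big\}.$$

Apply it to the three link probabilities among agents 2, 3 and 4. Multiply by the probability that agent 1 links to all three, and integrate. With $C(u,v):=\int H(u,w)H(v,w)\,dw$, this gives, at covariates $(y,y,y,y)$,

$$P(K_4)+\frac14P(K_{1,3})=\frac14\int D^3+\frac34\iint H(u,v)\{2C(u,v)-D(u)\}^2.$$

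The restrictions equate the left side to its value at the constant $c$. Hence

$$\int D^3+3\iint H(u,v)\{2C(u,v)-D(u)\}^2=c^3+3c^3(2c-1)^2.\tag{8}$$

In case (i), the right side is $c^3$. By Jensen's inequality, $\int D^3\ge c^3$, with equality only if $D=c$. So $D=c$ and the double integral vanishes. Since $H>0$, it follows that $C=1/4=c^2$.

In case (ii), $\iint H(C-c^2)=0$. The double integral in (8) therefore equals $c^3(2c-1)^2+4\iint H(C-c^2)^2$, and again $C=c^2$.

In both cases, the self-adjoint operator with kernel $H-c$ has a square with kernel $C-c^2=0$. The operator is therefore zero. ∎

### 5.2 Propagation across covariate values

**Lemma 5.2.** *If $H_{xx}$ is constant, then $H_{xy}$ and $H_{yy}$ are constant for every $y\in\mathcal X$.*

*Proof.* Put $a:=e(x,x)$, $b:=e(x,y)$, $c:=e(y,y)$ and $H:=H_{yy}$. By hypothesis, $H_{xx}=a$.

*Step 1: Covariates $(x,x,x,y)$.* The clique restriction reads

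$$a^3\int\Big(\int H_{xy}(u,v)\,du\Big)^3dv=a^3b^3.$$

Strict convexity gives $\int H_{xy}(u,v)\,du=b$.

*Step 2: Covariates $(x,x,y,y)$.* Define

$$G(v,v'):=\int\{H_{xy}(u,v)-b\}\{H_{xy}(u,v')-b\}\,du.$$

Then $\iint G\ge0$, since this is the integral of a square.

Consider two agents with covariate $y$ and types $v,v'$. By Step 1, an agent with covariate $x$ links to both with probability $b^2+G$, to neither with probability $(1-b)^2+G$, and to the first only with probability $b(1-b)-G$.

The clique restriction is $a\iint H(b^2+G)^2=acb^4$. It gives

$$2b^2\iint HG=-\iint HG^2\le0.\tag{9}$$

Distinguishing the covariate of the center, the star probability is

$$2a\iint(1-H)(b^2+G)\{(1-b)^2+G\}+2(1-a)\iint H\{b(1-b)-G\}^2.$$

Its null value is the same expression with $G=0$. Subtracting and dividing by two gives

$$a\{b^2+(1-b)^2\}\iint(1-H)G\;-\;2(1-a)b(1-b)\iint HG\;+\;\iint\{a(1-H)+(1-a)H\}G^2=0.$$

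By (9) and $\iint G\ge0$, each of the three terms, taken with its sign, is nonnegative. The weight in the last term is at least $\min(a,1-a)>0$, so $G=0$. Since $G$ is the kernel of $\mathbf F^*\mathbf F$, where $\mathbf F$ has kernel $H_{xy}-b$, it follows that $H_{xy}=b$.

*Step 3: Covariates $(x,y,y,y)$.* The clique restriction now gives $t(K_3,H)=c^3$. With $D$ as in Lemma 5.1, the star probability is

$$b^3\Big(1-3c+3\int D^2-c^3\Big)+3b(1-b)^2\Big(\int D^2-c^3\Big).$$

This is strictly increasing in $\int D^2$ and takes its null value at $\int D^2=c^2$. Hence $D=c$. Lemma 5.1(ii) gives $H=c$. ∎

### 5.3 The number of subgraphs needed

**Theorem 5.3 (Two subgraphs).** *Let $e$ be continuous with $0<e<1$, and suppose $e(x_0,x_0)=1/2$ for some $x_0\in\mathcal X$. Then $\{K_4,K_{1,3}\}$ identifies $e$ among admissible graphons. If Assumption 2.3 also holds, no smaller family does.*

*Proof.* By Lemma 5.1(i), $H_{x_0x_0}$ is constant. Lemma 5.2 at $x=x_0$ shows that every $H_{yy}$ is constant. Applying that lemma again at an arbitrary $x$ shows that every $H_{xy}$ is constant, so $h=e$. The last claim follows from Corollary 3.5. ∎

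Consider the logit model with index $\alpha+(x+y)'\beta$ and compact connected covariate support. The theorem applies whenever $\alpha+2x'\beta$ changes sign on the support, which is an open condition on $(\alpha,\beta)$. The next result shows that variation in $e$ is responsible for this.

**Proposition 5.4 (Constant link probability).** *If $e=\rho\in(0,1)$ is constant, then $\{K_4,K_{1,3}\}$ identifies $e$ among admissible graphons if and only if $\rho=1/2$.*

*Proof.* Sufficiency follows from Theorem 5.3. For $\rho\ne1/2$, fix $0<\varepsilon<\min(\rho,1-\rho)$ and $(\lambda_3,\lambda_4)\in[-1,1]^2$, and put $\lambda_5:=1$. For $k=3,4,5$, take a block of probability $|\lambda_k|^{1/k}/3$ on which $h=\rho+\varepsilon W_{k,q}^{\operatorname{sgn}\lambda_k}$. Set $h=\rho$ on all other pairs. This graphon is admissible and has link function $\rho$. For large $q$, the block with $k=5$ makes it nonconstant.

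Expanding as in (3)–(5), the clique and star probabilities differ from their null values by

$$q^{-1/2}\begin{pmatrix}4\rho^3&1\\-4\rho^3-12\rho(1-\rho)^2&-4\end{pmatrix}\begin{pmatrix}c_3\lambda_3\\c_4\lambda_4\end{pmatrix}+O(q^{-1}),$$

where $c_3,c_4>0$ do not depend on $q$. The first column sums $\partial_FB_S$ over the four triangles $F$, and the second is $\partial_{\mathcal E_4}B_S$. The determinant is $12\rho(1-2\rho)\ne0$. The fixed-point argument of Proposition 3.2 therefore makes both differences zero. ∎

Finally, three induced subgraphs always suffice. This is the standard four-cycle argument of Chung, Graham and Wilson (1989), which I include to complete the count.

**Proposition 5.5.** *Let $C_4$ be the four-cycle and let $K_4^-$ be $K_4$ minus an edge. The family $\{C_4,K_4^-,K_4\}$ identifies every $e$ among all graphons.*

*Proof.* The polynomial $B_{C_4}+B_{K_4^-}+3B_{K_4}$ is the sum of the three four-cycle monomials. Averaging (1) over covariates therefore gives $\operatorname{tr}\mathbf H^4=\operatorname{tr}\mathbf E^4$, where $\mathbf H$ and $\mathbf E$ are the operators on $L^2(X,U)$ with kernels $h$ and $e$.

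Let $\Pi$ be conditional expectation given $X$, and put $\mathbf B:=(1-\Pi)\mathbf H\Pi$. Since $g_h=e$, we have $\Pi\mathbf H\Pi=\mathbf E$. In Hilbert–Schmidt norm,

$$\operatorname{tr}\mathbf H^4\ge\|\Pi\mathbf H^2\Pi\|^2=\|\mathbf E^2+\mathbf B^*\mathbf B\|^2\ge\operatorname{tr}\mathbf E^4+\|\mathbf B^*\mathbf B\|^2.$$

Hence $\mathbf B=0$. Then $\operatorname{tr}\mathbf H^4=\operatorname{tr}\mathbf E^4+\operatorname{tr}(\mathbf H-\mathbf E)^4$, so $\mathbf H=\mathbf E$. ∎

## 6 Conclusion

For a continuous link function bounded away from zero and one, excluding latent heterogeneity among admissible graphons takes two or three induced subgraphs, in addition to the link function itself. Every finite identifying family must contain two graphs of the same order. The minimum is two whenever $e(x_0,x_0)=1/2$ for some $x_0$. I have not determined it in the remaining cases.

The masking theorem has two limitations. The radius $\eta$ produced by the proof is very small, although the triangle example shows that hidden heterogeneity can be large. The construction also uses the sum over isomorphic copies in (1), so it does not cover restrictions on labelled subgraphs.
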